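# How much Stein shrinkage is compatible with consistent model selection in multivariate linear regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number $p$ of responses grows with the sample size $n$, the unbiased estimator of the risk of the maximum likelihood estimator selects the true model consistently. We determine how much of this property survives when the maximum likelihood estimator is replaced by a generalized ridge estimator that dominates it. Let $p/n\to c$. Under an orthogonal design, the criterion ZMCp of Mori and Suzuki retains each irrelevant variable with limiting probability $\mathrm P(\chi^2_1>2)$, exactly as the univariate $C_p$ does. Over all monotone shrinkage rules, the least regret at which this probability can be reduced to a small $\alpha$ is asymptotic to $4(1-c)^{-1}\log(1/\alpha)$. Under almost every design the price is much higher. If the nonzero rows of the coefficient matrix have rank deficiency $s\ge1$, the sharp limit on the Stein gain that is compatible with consistency for all such matrices is the fraction $1/s$. The Kullback-Leibler criterion ZKLIC has a sharp threshold in $c$. Finally, we show that shrinkage along estimated axes gives an exactly unbiased criterion that is consistent under every design, at a cost in risk that may diverge arbitrarily slowly.

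## 1. Introduction

$C_p$ (Mallows (1973)) and AIC (Akaike (1973)) compare models by estimating the risk of the maximum likelihood estimator. For a fixed number of responses they overfit with positive limiting probability (Shibata (1976), Nishii (1984)), but they can be consistent when the number of responses is large. In that case, however, the maximum likelihood estimator is far from admissible. We ask how far it can be improved before the unbiased estimator of the risk stops being a consistent criterion.

The model is
$$Y\sim\mathcal N_{n\times p}(AB,\Sigma\otimes I_n),$$
where $A$ is a known $n\times k$ matrix of rank $k$, and $B$ and $\Sigma$ are unknown. Every subset $J$ of $F=\{1,\dots,k\}$ is a candidate. It has size $k_J$, design matrix $A_J$, maximum likelihood estimator $\hat B_J$ and residual sum of products matrix $S_J$. The true model $J_*$ is the set of nonzero rows of $B$, and $k_*=|J_*|$. The squared risk of an estimator $\Phi$ in the model $J$ is
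$$R(\Phi)=\mathrm E\left[\operatorname{tr}\{\Sigma^{-1}(A_J\Phi-AB)^\top(A_J\Phi-AB)\}\right].$$
We write $\hat J$ for the minimizer of a criterion, with ties resolved in favor of fewer variables. The criterion is *consistent* if $\mathrm P(\hat J=J_*)\to1$.

Throughout, $k$ and $J_*\neq F$ are fixed, and
$$p\to\infty,\qquad p/n\to c\in[0,1),\qquad \tau:=\frac{2}{1-c}.$$
Everything else, including tuning constants, may depend on $n$. We take $p\ge k+2$ and $n-k-p-1>0$.

The exactly unbiased versions of $C_p$ and AIC are MCp (Fujikoshi and Satoh (1997)) and AICc (Bedrick and Tsai (1994)). High-dimensional consistency of criteria of this kind was found by Fujikoshi et al. (2014) and Yanagihara et al. (2015), and Bai et al. (2018) gave necessary and sufficient conditions for strong consistency. Wider frameworks are covered by adjusting the penalty (Oda and Yanagihara (2020)), or by an asymptotically unbiased criterion based on a mixture prior (Kono and Kubokawa (2022)). Criteria for multivariate ridge estimators were studied by Yanagihara and Satoh (2010) and Nagai et al. (2012).

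The closest work is Mori and Suzuki (2016). They applied a James-Stein factor along each principal axis of $A_J$, proved dominance over $\hat B_J$, and derived the unbiased criteria ZMCp and ZKLIC. They obtained consistency by showing that the shrinkage term in each criterion is negligible. That argument needs a signal much larger than $p$ along every principal axis, and then shrinkage reduces the risk by only $o(p)$. In their simulations the new criteria found the true model less often than MCp and AICc did. They pointed to correlation among the coefficients, and to the conflict between prediction and identification proved by Yang (2005).

We treat the case in which the shrinkage is not negligible. The results are as follows.

1. Under orthogonal designs ZMCp is inconsistent however strong the signal is (Theorem 1). So is the criterion of every monotone rule with bounded regret, and we find the optimal trade-off with its constant (Theorem 2).
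2. Under almost every design, the critical fraction of the Stein gain is $1/s$ (Theorem 3). In particular, ZMCp is consistent for all coefficient matrices of a given rank only if that rank is $k_*$. For ZKLIC there is a critical value of $c$ (Theorem 4).
3. For the Efron-Morris-Konno estimator the design plays no role. Its criterion is inconsistent for every design and every $B$ at the optimal shrinkage constant. It becomes consistent exactly when a divergent amount of risk is given up (Theorem 5).

Section 2 introduces the estimators and their unbiased risk estimators. Section 3 proves the theorems. Section 4 evaluates the limits in examples, and Section 5 concludes.

## 2. Generalized ridge estimator

We first pass to coordinates shared by all candidates. Let the columns of $U$ be an orthonormal basis of the column space of $A$. Put $m=n-k-p+1$ and $h=p/(m-2)$, so that $h\to c/(1-c)$ and $2(1+h)\to\tau$. Define
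$$W=U^\top Y\Sigma^{-1/2},\qquad M=\mathrm E[W],\qquad H=h^{-1}U^\top YS_F^{-1}Y^\top U,\qquad V=\mathrm E[H]=I_k+MM^\top/p.$$
Let $\Pi_J$ be the orthogonal projection onto the range of $U^\top A_J$. The squared bias of the model $J$ is $\omega_J=\operatorname{tr}\{(I-\Pi_J)MM^\top\}$, and it vanishes for $J\supset J_*$. In these coordinates,
$$\mathrm{MCp}(J)=pk_J+p\operatorname{tr}\{(I-\Pi_J)(H-I)\}.$$

The matrix $\Sigma^{-1/2}S_F\Sigma^{-1/2}$ is $\mathcal W_p(n-k,I)$ and is independent of $W$. Let $H_0$ and $L_0$ be the compressions of $H$ and $L=WW^\top$ to a nonrandom subspace of dimension $q$. By Theorem 3.2.11 of Muirhead (1982),
$$H_0^{-1}\mid W\ \sim\ \mathcal W_q(m+q-1,\ hL_0^{-1}).\tag{1}$$

**Lemma 1.** *Define $Z$ by $H=V^{1/2}(I+p^{-1/2}Z)V^{1/2}$. Then $Z=O_P(1)$. Express $Z$ in a nonrandom orthonormal eigenbasis of $V$, and let $N$ index a set of basis vectors in the kernel of $M^\top$. The distinct entries $Z_{il}$ with $l\in N$ converge jointly to independent centered normal variables, with variance $\tau$ if $i=l$ and $\tau/2$ otherwise.*

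The lemma needs no condition on the size of $M$. It gives, for nonrandom unit vectors $u$,
$$u^\top Hu=(1+\|M^\top u\|^2/p)\{1+O_P(p^{-1/2})\}.\tag{2}$$

**Proof.** Put $\tilde L=V^{-1/2}LV^{-1/2}/p$. By (1),
$$I+p^{-1/2}Z=\tilde L^{1/2}\{\Gamma/(m-2)\}^{-1}\tilde L^{1/2},$$
where $\Gamma\sim\mathcal W_k(m+k-1,I)$ is independent of $W$. Write $\tilde L=I+p^{-1/2}Z_1$ and $\Gamma/(m-2)=I+m^{-1/2}Z_2$.

Let $\nu_i\ge1$ be the eigenvalues of $V$. In the eigenbasis the rows of $W$ are independent and have orthogonal means. Hence the $(i,l)$ entry of $Z_1$ has mean zero and variance
$$(1+1_{i=l})\frac{\nu_i+\nu_l-1}{\nu_i\nu_l}\le2.$$
By the central limit theorem, the distinct entries of $Z_2$ converge to independent $\mathcal N(0,1+1_{i=l})$ variables. Therefore $Z=Z_1-\sqrt h\,Z_2+o_P(1)=O_P(1)$.

Now condition on the rows of $W$ outside $N$. Split each row in $N$ into its projection on their span and a remainder. The vectors $(Z_{1,il})_{i\notin N}$, $l\in N$, depend only on the projections. They are conditionally independent centered normal vectors, whose covariance is a block of $\tilde L$ and tends to the identity.

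The block $Z_{1,NN}$ equals, up to $O_P(p^{-1/2})$, the standardized Gram matrix of the remainders. This Gram matrix is central Wishart with $p-O(1)$ degrees of freedom and is independent of the projections. Thus the entries of $Z_1$ with $l\in N$ have the same joint limit as those of $Z_2$. Since $1+h\to\tau/2$, the claim follows. ∎

### 2.1 Shrinkage along the principal axes

Let $v_{J,i}$ be orthonormal eigenvectors of $A_J^\top A_J$, with eigenvalues $\mu_{J,i}$. The vectors $u_{J,i}=\mu_{J,i}^{-1/2}U^\top A_Jv_{J,i}$ form an orthonormal basis of the range of $\Pi_J$. We call them the *axes* of $J$, and put
$$Q_{J,i}=u_{J,i}^\top Hu_{J,i},\qquad \delta_{J,i}=\|M^\top u_{J,i}\|^2.$$

A *rule* is a nonincreasing, locally absolutely continuous function $\psi:(0,\infty)\to[0,\infty)$ such that $x\psi(x)$ is bounded, with a bound that may depend on $n$. It defines
$$\hat B_{J,\psi}=\sum_{i=1}^{k_J}\{1-\psi(Q_{J,i})\}v_{J,i}v_{J,i}^\top\hat B_J.$$
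This is the generalized ridge estimator with parameters $\mu_{J,i}\psi/(1-\psi)$, which we allow to be negative or infinite. Examples are the James-Stein rule $a/x$, its positive part $\min(1,a/x)$, and the plug-in rule $a/(a+x)$.

By (1), along an axis with signal $\delta$ we have $Q=\|w\|^2/(h\zeta)$, where $w\sim\mathcal N_p(\theta,I)$ and $\zeta\sim\chi^2_m$ are independent and $\|\theta\|^2=\delta$. Hence
$$R(\hat B_{J,\psi})=\omega_J+\sum_i r_\psi(\delta_{J,i}),\qquad r_\psi(\delta)=\mathrm E\|\{1-\psi(Q)\}w-\theta\|^2.$$

**Lemma 2.** *Let $\ell(x)=p-p/x$ and*
$$\hat r_\psi(x)=p-2p\psi(x)+px\psi(x)^2-4x\psi'(x)\{1+hx\psi(x)\}.$$
*Then $\mathrm E[\hat r_\psi(Q)]=r_\psi(\delta)$ and $\hat r_\psi\ge\ell$. Moreover, uniformly in $\delta$,*
$$\mathrm E[\ell(Q)]=\frac{p\delta}{p+\delta}+O(1),\tag{3}$$
*and the remainder tends to $-\tau$ if $\delta=o(p)$.*

The first assertion is the usual calculation of Efron and Morris (1976) and Stein (1981). The pointwise bound $\hat r_\psi\ge\ell$ is what lets us treat all rules at once.

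**Proof.** The loss is $\|w-\theta\|^2-2\psi\,w^\top(w-\theta)+h\zeta Q\psi^2$. Integration by parts in $w$ and in $\zeta$ gives
$$\mathrm E[\psi\,w^\top(w-\theta)]=\mathrm E[p\psi+2Q\psi'],\qquad \mathrm E[\zeta Q\psi^2]=\mathrm E[(m-2)Q\psi^2-4Q^2\psi\psi'].$$
All terms are integrable. Indeed, $\psi$ is monotone, $x\psi(x)$ is bounded, $p\geq3$, and $x$ times the density of $Q$ is at most a constant times $\min(x^{p/2},1)$. This proves unbiasedness.

The term of $\hat r_\psi$ containing $\psi'$ is nonnegative. Minimizing the other terms over the value of $\psi$ gives $\ell$.

Finally, $\mathrm E\|w\|^{-2}=\mathrm E[1/X]$, where $X=p-2+2K$ and $K$ is Poisson with mean $\delta/2$. Put $x_0=\mathrm E[X]=p-2+\delta$. Then
$$0\le \mathrm E[1/X]-\frac1{x_0}=\frac{\mathrm E[(X-x_0)^2/X]}{x_0^2}\le\frac{2\delta}{(p-2)x_0^2}.$$
Substituting this in $\mathrm E[\ell(Q)]=p-p^2m(m-2)^{-1}\mathrm E\|w\|^{-2}$ gives (3). When $\delta=o(p)$, the remainder is $-2-2h+o(1)$. ∎

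Thus
$$C_\psi(J)=\sum_i\hat r_\psi(Q_{J,i})+p\operatorname{tr}\{(I-\Pi_J)(H-I)\}$$
is unbiased for $R(\hat B_{J,\psi})$. It is the only unbiased estimator that is a function of the complete sufficient statistic $(\hat B_F,S_F)$, so the rule determines the criterion.

We measure a rule by its *gain* and its *regret*,
$$\gamma(\psi)=1-\frac{r_\psi(0)}p,\qquad \rho(\psi)=\sup_{\delta\ge0}\left\{r_\psi(\delta)-\frac{p\delta}{p+\delta}\right\}.$$
Here $p\delta/(p+\delta)$ is the risk at the best ridge parameter when $\delta$ is known.

For fixed $q$ and $0<g\le1$, put
$$b_q=\frac{(p-q-1)^2}{h(m+2q)}=p-(q+1)\tau+o(1),\qquad \xi_n=p(1-g).\tag{4}$$
The James-Stein rule
$$\psi_g(x)=\frac{(1-\sqrt{1-g})\,b_1}{(p-2)x}$$
has $\hat r_{\psi_g}(x)=p-gb_1/x$. Its criterion is
$$C_g(J)=\mathrm{MCp}(J)-gb_1\sum_iQ_{J,i}^{-1}.$$
These estimators belong to the class in Theorem 2 of Mori and Suzuki (2016), and $C_1$ is ZMCp. From (3) and Jensen's inequality $\mathrm E[1/Q]\ge p/(p+\delta)$,
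$$\gamma(\psi_g)=g+o(1),\qquad \rho(\psi_g)\le p-gb_1=\xi_n+2g\tau+o(1).\tag{5}$$

### 2.2 Shrinkage along estimated axes

Let $H_J$ be the compression of $H$ to the range of $\Pi_J$. Shrinking along the eigenvectors of $H_J$ gives the estimator of Efron and Morris (1972), in the form for unknown covariance studied by Konno (1991):
$$\tilde B_{J,g}=\left\{I-(1-\sqrt{1-g})\frac{p-k_J-1}{m+2k_J}(A_J^\top A_J)^{-1}(\hat B_JS_F^{-1}\hat B_J^\top)^{-1}\right\}\hat B_J.$$
We associate with it the criterion
$$\tilde C_g(J)=\mathrm{MCp}(J)-gb_{k_J}\operatorname{tr}H_J^{-1}.$$

**Lemma 3.** *$\tilde C_g(J)$ is unbiased for $R(\tilde B_{J,g})$, and $\tilde B_{J,g}$ dominates $\hat B_J$ for every $J\neq\emptyset$. Uniformly in $A$, $B$, $\Sigma$ and the rule $\psi$,*
$$R(\tilde B_{J,g})\le R(\hat B_{J,\psi})+k_J\xi_n+O(1).$$

The risk formula is known, and an oracle inequality for known covariance is given by Matsuda (2022). We include the short proof to fix the constants.

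**Proof.** Let $q=k_J$. Let $W_J$ be the coordinates of $W$ along the axes of $J$, and put $L_J=W_JW_J^\top$. In these coordinates the estimator is $(I-aH_J^{-1})W_J$ with $a=(1-\sqrt{1-g})b_q/(p-q-1)$. By (1),
$$\mathrm E[H_J^{-1}\mid W]=h(m+q-1)L_J^{-1},\qquad \mathrm E[H_J^{-1}L_JH_J^{-1}\mid W]=h(m+2q)\,\mathrm E[H_J^{-1}\mid W].$$
The divergence of $W_J\mapsto L_J^{-1}W_J$ is $(p-q-1)\operatorname{tr}L_J^{-1}$. Stein's identity therefore gives
$$R(\tilde B_{J,g})=\omega_J+pq-\{2a(p-q-1)-a^2h(m+2q)\}\,\mathrm E[\operatorname{tr}H_J^{-1}].$$
The factor in braces equals $gb_q>0$, which proves the first two claims.

Since $\operatorname{tr}H_J^{-1}\ge\sum_iQ_{J,i}^{-1}$, Jensen's inequality gives
$$R(\tilde B_{J,g})\le\omega_J+\sum_i\frac{p\delta_{J,i}}{p+\delta_{J,i}}+q(p-gb_q).$$
By Lemma 2, $p\delta/(p+\delta)\le r_\psi(\delta)+O(1)$. Now apply (4). ∎

## 3. Model selection criterion

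### 3.1 ZMCp under orthogonal designs

Suppose that $A^\top A$ is diagonal, and take the coordinate vectors as eigenvectors. This choice is forced if the diagonal entries are distinct. Each variable $i$ then has one axis, with statistic $Q_i$ and signal $\delta_i$, in every model that contains it. We have
$$C_\psi(J)=C_\psi(\emptyset)+\sum_{i\in J}\Delta_\psi(Q_i),\qquad \Delta_\psi(x)=\hat r_\psi(x)-p(x-1).$$
So the variable $i$ is selected exactly when $\Delta_\psi(Q_i)<0$.

**Theorem 1.** *Assume that*

*(i) the design is orthogonal,*

*(ii) $\xi_n\to\xi\in[0,\infty]$,*

*(iii) $\delta_i/\sqrt{p(1+\xi_n)}\to\infty$ for all $i\in J_*$.*

*Then $C_g$ selects all relevant variables with probability tending to one. It selects the irrelevant variables asymptotically independently, each with limiting probability $\mathrm P(\chi_1^2>2+\xi/\tau)$. In particular, for ZMCp,*
$$\mathrm P(\hat J=J_*)\to\mathrm P(\chi^2_1\le2)^{k-k_*}.$$

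The last limit does not depend on $c$, and it is the classical limit for $C_p$ with one response. An irrelevant variable adds $p$ to the risk of $\hat B_J$, which MCp detects through noise of order $\sqrt p$. It adds only about $\tau$ to the risk of the shrinkage estimator, and the noise in ZMCp is of the same order.

**Proof.** For $\psi_g$ we have the identity
$$x\Delta_{\psi_g}(x)=p-gb_1-p(x-1)^2.$$
Thus $i$ is selected if and only if
$$p(Q_i-1)^2>p-gb_1=\xi_n+2g\tau+o(1).$$
For $i\in J_*$, (2) gives $\sqrt p(Q_i-1)=p^{-1/2}\delta_i\{1+o_P(1)\}+O_P(1)$, and assumption (iii) applies. The axes of the irrelevant variables lie in the kernel of $M^\top$. For them $\sqrt p(Q_i-1)=Z_{ii}$, and Lemma 1 completes the proof. ∎

We next ask whether another rule can do better. Let $\alpha(\psi)=\mathrm P_{\delta=0}(\Delta_\psi(Q)<0)$ be the probability of selecting a given irrelevant variable. Define
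$$\rho^*(\alpha)=\inf\left\{\liminf_n\rho(\psi_n):\ \limsup_n\alpha(\psi_n)\le\alpha\right\},$$
where the infimum is over all sequences of rules.

**Theorem 2.** *As $\alpha\to0$,*
$$\rho^*(\alpha)=\{1+o(1)\}\frac4{1-c}\log\frac1\alpha.$$
*In particular, if $C_\psi$ is consistent under an orthogonal design, then $\rho(\psi)\to\infty$.*

The optimal trade-off is attained by the rules $\psi_g$. The lower bound uses a testing argument of the kind used by Yang (2005). His conclusion concerns the risk after selection, whereas ours constrains the estimator inside a fixed model.

**Proof.** Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal distribution function $\Phi$, so that $z_\alpha^2\sim2\log(1/\alpha)$. For small $\alpha$, take $\psi_g$ with $\xi_n=\tau(z_{\alpha/2}^2-2)$. Theorem 1 and (5) give $\rho^*(\alpha)\le\tau z_{\alpha/2}^2$.

For the lower bound, let $\limsup\alpha(\psi)\le\alpha$. Put $z=z_\alpha>4$, $t=\sqrt z$ and $\delta=(z-t)\sqrt{\tau p}$. Let $T=p(Q-1)^2/Q$. Then
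$$\Delta_\psi(Q)+T=\hat r_\psi(Q)-\ell(Q)\ge0.$$
Since $\delta=o(p)$, Lemma 2 yields
$$\mathrm E_\delta\left[T\,1\{\Delta_\psi(Q)\ge0\}\right]\le \mathrm E_\delta[\hat r_\psi(Q)-\ell(Q)]\le\rho(\psi)+\tau+o(1).\tag{6}$$

By the central limit theorem, $\sqrt{p/\tau}\,(Q-1)$ converges to $\mathcal N(0,1)$ when the signal is zero, and to $\mathcal N(z-t,1)$ when it is $\delta$. The ratio of a noncentral $F$ density to the central one is increasing. By the Neyman-Pearson lemma, the test $\{\Delta_\psi(Q)<0\}$ is therefore no more powerful than the upper-tail test of the same size. Hence
$$\liminf \mathrm P_\delta(\Delta_\psi(Q)\ge0)\ge\Phi(t).$$
The same normal limit gives $\liminf\mathrm P_\delta(T\ge\tau(z-2t)^2)\ge\Phi(t)$. Inserting both bounds in (6), we obtain
$$\liminf\rho(\psi)\ge\tau\left[(z-2t)^2\{2\Phi(t)-1\}-1\right].$$
The upper and lower bounds are both asymptotic to $2\tau\log(1/\alpha)$. Consistency forces $\alpha(\psi)\to0$, which gives the last claim. ∎

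### 3.2 ZMCp under designs in general position

For a nonorthogonal design, adding a variable rotates all the axes. Put
$$\kappa_J=\sum_i\frac{\delta_{J,i}}{p+\delta_{J,i}}.$$
This is the effective number of axes that carry signal. It is a smoothed version of the number of relevant components in partial least squares (Helland (1990)). By (2) and (4), for any design,
$$C_g(J)=\begin{cases}p\{(1-g)k_J+g\kappa_J\}+O_P(\sqrt p),&J\supset J_*,\\ \omega_J\{1+o_P(1)\}+O_P(p),&J\not\supset J_*.\end{cases}\tag{7}$$
To first order, ZMCp therefore compares correct models by counting axes that carry signal. The number of variables does not enter.

We say that a positive definite $k\times k$ matrix $G$ is in *general position* if every principal submatrix $G_J$ has simple eigenvalues, and its matrix of eigenvectors has no zero entry and no zero $2\times2$ minor. Lebesgue almost every $G$ has this property. Indeed, under the law $\mathcal W_k(k,I)$ each $G_J$ has simple eigenvalues, and its eigenvector matrix is Haar distributed up to signs.

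For $0\le s<k_*$, let $\mathcal B_s$ be the class of sequences $(B,\Sigma)$ with true model $J_*$ such that
$$B\Sigma^{-1}B^\top/p\to\Psi,\qquad \Psi_{ii}>0\ \ (i\in J_*),\qquad \operatorname{rank}\Psi=k_*-s.$$
This is the usual regime of strong signals. A criterion is *consistent on $\mathcal B_s$* if it is consistent for every member.

**Lemma 4.** *Assume that $A^\top A/n\to G$ and that $G$ is in general position.*

*(a) For every member of $\mathcal B_s$, we have $\omega_J\asymp np$ if $J\not\supset J_*$, and $\liminf(\kappa_J-\kappa_{J_*})\ge1-s$ if $J\supsetneq J_*$.*

*(b) Let $J=J_*\cup\{l\}$ with $l\notin J_*$. For some member of $\mathcal B_s$, exactly $s$ of the $\delta_{J,i}$ are zero, while the other $\delta_{J,i}$ and all the $\delta_{J_*,i}$ are of exact order $np$. For this member, $\kappa_J-\kappa_{J_*}\to1-s$.*

**Proof.** The limit of $\omega_J/(np)$ is $\operatorname{tr}(G_{J^c\cdot J}\Psi_{J^c})$, where $G_{J^c\cdot J}$ is the Schur complement of $G_J$ in $G$. This is positive when $J^c$ meets $J_*$.

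For $J\supset J_*$, let $B_J$ consist of the rows of $B$ indexed by $J$. Then
$$\delta_{J,i}=\mu_{J,i}\,v_{J,i}^\top B_J\Sigma^{-1}B_J^\top v_{J,i}.\tag{8}$$
Let $(\mu_i,v_i)$ be the eigenpairs of $G_J$. The eigenvalues are simple, so $\delta_{J,i}/(np)\to\mu_iv_i^\top\Psi_Jv_i$.

Put $q=k_*-s$. The range of $\Psi_J$ has dimension $q$ and lies in the span of those $v_i$ for which this limit is positive. If there were only $q$ such vectors, they would lie in the range of $\Psi_J$ and so vanish on $J\setminus J_*$. General position excludes this when $J\ne J_*$. Hence $\liminf\kappa_J\ge q+1$, while $\kappa_{J_*}\le k_*$. This proves (a).

For (b), write $v(l)$ for the entry of $v$ indexed by $l$. For large $n$ and any $\Sigma$, define
$$\beta_t=\frac{v_{J,t+1}}{v_{J,t+1}(l)}-\frac{v_{J,1}}{v_{J,1}(l)}\quad(t=1,\dots,q),\qquad B_J=\sqrt p\,(\beta_1,\dots,\beta_q,0,\dots,0)\,\Sigma^{1/2},$$
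and let the other rows of $B$ be zero. Each $\beta_t$ vanishes at $l$, and the limits of the $\beta_t$ are linearly independent. By the condition on $2\times2$ minors, the limit of $\beta_1$ has no other zero entry. So this sequence belongs to $\mathcal B_s$. By (8), the first $q+1$ axes of $J$ have signal of order $np$, and the remaining $s$ have none.

It remains to examine the axes of $J_*$. Let $x$ be an eigenvector of $G_{J_*}$ with eigenvalue $\lambda$, extended by zero at $l$. Put $a=(G_Jx)(l)$. Then $a\ne0$, since otherwise $x$ would be an eigenvector of $G_J$ with a zero entry. Computing $x^\top G_Jv_i$ in two ways gives
$$(\mu_i-\lambda)\,x^\top v_i=a\,v_i(l)\ne0.$$
Consequently,
$$x^\top\beta_1\to a\left(\frac1{\mu_2-\lambda}-\frac1{\mu_1-\lambda}\right)\ne0.$$
By (8), every axis of $J_*$ has signal of order $np$. ∎

**Theorem 3.** *Assume that $A^\top A/n\to G$ and that $G$ is in general position.*

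*(a) If $\limsup sg<1$, then $C_g$ is consistent on $\mathcal B_s$.*

*(b) Let $s\ge2$. Let $\psi$ be any sequence of rules with $r_\psi\le p$ and $\gamma(\psi)\to\gamma>1/s$. Then, for some member of $\mathcal B_s$, the criterion $C_\psi$ satisfies*
$$\limsup\mathrm P(\hat J=J_*)\le\frac{s(1-\gamma)}{s-1}<1.$$

*(c) ZMCp is consistent on $\mathcal B_s$ if and only if $s=0$. If $s=1$, some member has $\limsup\mathrm P(\hat J=J_*)\le1/2$. If $s\ge2$, some member has $\mathrm P(\hat J=J_*)\to0$.*

The condition $r_\psi\le p$ says that the estimator is never worse than the maximum likelihood estimator. By (5), parts (a) and (b) show that for $s\geq1$ the supremum of the gains of such rules that are compatible with consistency on $\mathcal B_s$ is exactly $1/s$. Part (c) makes precise the remark of Mori and Suzuki (2016) on correlated coefficients.

The members used in (b) and (c) are special. If $\Psi_J$ annihilates no eigenvector of $G_J$ for any $J\supset J_*$, then $\kappa_J\to k_J$ and ZMCp is consistent by (7). In that case, however, shrinkage gains only $o(p)$ in every correct model.

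**Proof.** By (7) and Lemma 4(a), $C_g$ rejects every $J\not\supset J_*$ with probability tending to one. For $J\supsetneq J_*$,
$$\{C_g(J)-C_g(J_*)\}/p\ge(1-g)+g(1-s)-o_P(1)=1-sg-o_P(1).$$
This proves (a).

For the other parts, take $J$ and the member in Lemma 4(b). Write $\Pi_J-\Pi_{J_*}=ee^\top$, so that $M^\top e=0$. Then
$$C_\psi(J)-C_\psi(J_*)=\sum_i\hat r_\psi(Q_{J,i})-\sum_i\hat r_\psi(Q_{J_*,i})-p(e^\top He-1).\tag{9}$$
The last term is $O_P(\sqrt p)$.

By (2) and (3), both $\ell(Q)/p$ and its expectation tend to $1$ on an axis with signal of order $np$, and to $0$ on an axis without signal. The model $J$ has $k_*+1-s$ axes of the first kind and $s$ of the second. The model $J_*$ has $k_*$ axes of the first kind. Put
$$X=\sum_i\{\hat r_\psi(Q_{J,i})-\ell(Q_{J,i})\}\ge0.$$
Using $\hat r_\psi\ge\ell$ on the axes of $J_*$ in (9), we get
$$C_\psi(J)-C_\psi(J_*)\le X-(s-1)p+o_P(p).$$
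Using $r_\psi\le p$ on the axes of $J$ that carry signal, we get
$$\mathrm E[X]\le s\,r_\psi(0)+o(p)=s(1-\gamma)p+o(p).$$
Selection of $J_*$ requires $X\ge(s-1)p-o_P(p)$. Markov's inequality proves (b).

In (c), the case $s=0$ follows from (a), and the case $s\ge2$ follows from (b) with $\gamma=1$. Let $s=1$, and let $u$ be the axis of $J$ without signal. On every other axis of $J$ or $J_*$ we have $b_1/Q=O_P(p/n)$. So (9) becomes
$$C_1(J)-C_1(J_*)=2p-\frac{b_1}{u^\top Hu}-p\,e^\top He+O_P(1)=\sqrt p\,(u^\top Zu-e^\top Ze)+O_P(1).$$
By Lemma 1, the expression in parentheses converges to a centered normal variable with variance $2\tau\lim\{1-(u^\top e)^2\}$.

Let $(\mu,v)$ be the eigenpair of $G_J$ corresponding to $u$, and let $v'$ be the restriction of $v$ to $J_*$. Then
$$1-(u^\top e)^2=\|\Pi_{J_*}u\|^2\to\mu\,v'^\top G_{J_*}^{-1}v'>0.$$
Hence ZMCp prefers $J$ to $J_*$ with limiting probability $1/2$. ∎

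### 3.3 ZKLIC under designs in general position

For the Kullback-Leibler risk, Mori and Suzuki (2016) use $S_J$ in place of $S_F$. Put $Q'_{J,i}=u_{J,i}^\top U^\top YS_J^{-1}Y^\top Uu_{J,i}$. With their optimal shrinkage constant, the criterion is
$$\mathrm{ZKLIC}(J)=n\log\left|\frac{S_J}n\right|+np\log2\pi+\frac{np(n+k_J)}{n-k_J-p-1}-n\left(\frac{p-2}{n-k_J-p+1}\right)^2\sum_i\frac1{Q'_{J,i}}.$$
Define
$$\eta(c)=\frac1{1-c}+\frac{1-c}c\log(1-c)=\sum_{t\ge1}\left\{1+\frac1{t(t+1)}\right\}c^t.$$
This function increases from $0$ to $\infty$ on $(0,1)$.

**Theorem 4.** *Assume that*

*(i) $0<c<1$,*

*(ii) $A^\top A/n\to G$ and $G$ is in general position.*

*If $\eta(c)>s-1$, then ZKLIC is consistent on $\mathcal B_s$. If $\eta(c)<s-1$, then $\mathrm P(\hat J=J_*)\to0$ for some member of $\mathcal B_s$.*

ZKLIC is more resistant than ZMCp because an extra variable also takes a degree of freedom from the covariance estimator. Shrinking the mean does not remove that cost.

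**Proof.** Let $N$ be the range of $I-\Pi_J$. We have $S_J=S_F+Y^\top U(I-\Pi_J)U^\top Y$. For $u=u_{J,i}$, the determinant lemma and the Woodbury formula give
$$\frac{|S_J|}{|S_F|}=|I+hH_{NN}|,\qquad \frac{Q'_{J,i}}h=H_{uu}-H_{uN}(h^{-1}I+H_{NN})^{-1}H_{Nu}.$$
In particular,
$$\min_{y\in N}(u+y)^\top H(u+y)\le Q'_{J,i}/h\le u^\top Hu.\tag{10}$$
By Lemma 1 and $V\succeq I$, it follows that $1/Q'_{J,i}=O_P(1)$ for every $J$.

If $J\not\supset J_*$, then $|I+hH_{NN}|\ge h\operatorname{tr}H_{NN}\to\infty$ in probability, by (2) and Lemma 4(a). All other terms of $\{\mathrm{ZKLIC}(J)-\mathrm{ZKLIC}(J_*)\}/n$ are $O_P(1)$. So $J$ is rejected with probability tending to one.

If $J\supset J_*$, then $V$ acts as the identity on $N$. Lemma 1 and (10) give
$$H_{NN}=I+o_P(1),\qquad Q'_{J,i}=h(1+\delta_{J,i}/p)\{1+o_P(1)\}.$$
With $j=k_J-k_*$, we obtain
$$\begin{aligned}\frac{\mathrm{ZKLIC}(J)-\mathrm{ZKLIC}(J_*)}n&=j\log(1-c)+\frac{jc(2-c)}{(1-c)^2}-\frac c{1-c}(j-\kappa_J+\kappa_{J_*})+o_P(1)\\&=\frac c{1-c}\{j\eta(c)+\kappa_J-\kappa_{J_*}\}+o_P(1).\end{aligned}$$
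The two claims follow from the two parts of Lemma 4. ∎

### 3.4 Modified ZMCp

The obstruction in Theorem 3 arises because the axes of a larger model can be better aligned with the signal. It disappears when the axes are estimated.

**Theorem 5.** *Let $A$, $B$ and $\Sigma$ be arbitrary.*

*(a) If $\xi_n$ does not tend to infinity, then $\tilde C_g$ is not consistent. More precisely, let $\nu_1,\dots,\nu_{k_*}$ be the eigenvalues of $V$ on the range of $\Pi_{J_*}$. Take a subsequence on which $\xi_n\to\xi<\infty$ and $(1+\nu_i^{-1})/2\to a_i$. Then, for $J\supsetneq J_*$, $j=k_J-k_*$ and $f=j(j+1)/2$,*
$$\tilde C_g(J)-\tilde C_g(J_*)\ \xrightarrow{d}\ j\xi+\tau\left\{2f-\chi^2_f+\sum_{i=1}^{k_*}a_i\,(2j-\chi^2_{j,i})\right\},$$
*where the chi-squared variables are independent and each $\chi^2_{j,i}$ has $j$ degrees of freedom.*

*(b) If $\xi_n\to\infty$ and $\omega_J/\sqrt{p\xi_n}\to\infty$ for all $J\not\supset J_*$, then $\tilde C_g$ is consistent.*

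For example, take $g=1-(\log p)/p$. By Lemma 3, the criterion is exactly unbiased and the estimator dominates $\hat B_J$. Its risk exceeds that of any $\hat B_{J,\psi}$ by at most $O(\log p)$. The criterion is consistent under every design as soon as $\omega_J\gg\sqrt{p\log p}$ for all $J\not\supset J_*$. In contrast, (2) shows that MCp prefers a model $J\subsetneq J_*$ to $J_*$, with probability tending to one, whenever $\omega_J=o(p)$.

**Proof.** First let $J\supsetneq J_*$. Let $N$ be the range of $\Pi_J-\Pi_{J_*}$, which lies in the kernel of $M^\top$. Choose an eigenbasis of $V$ whose first $k_*$ vectors span the range of $\Pi_{J_*}$ and whose next $j$ vectors span $N$. On $N$ the eigenvalues $\nu_i$ equal $1$. Expanding $(I+p^{-1/2}Z_J)^{-1}$, where $Z_J$ is the leading $k_J\times k_J$ block of $Z$, gives
$$p\operatorname{tr}H_J^{-1}=\sum_{i\le k_J}\nu_i^{-1}\Big(p-\sqrt p\,Z_{ii}+\sum_{l\le k_J}Z_{il}^2\Big)+o_P(1).$$
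The same formula holds for $J_*$. Put
$$\sigma=\sum_{i\le k_*}\nu_i^{-1},\qquad T=\operatorname{tr}Z_{NN}^2+\sum_{i\le k_*}(1+\nu_i^{-1})\sum_{k_*<l\le k_J}Z_{il}^2.$$
Subtracting the two expansions and using (4), we find
$$b_{k_J}\operatorname{tr}H_J^{-1}-b_{k_*}\operatorname{tr}H_{J_*}^{-1}=pj-\sqrt p\operatorname{tr}Z_{NN}+T-\tau j(j+1+k_*+\sigma)+o_P(1).$$
On the other hand,
$$\mathrm{MCp}(J)-\mathrm{MCp}(J_*)=pj-\sqrt p\operatorname{tr}Z_{NN}.$$
For $g=1$ the terms of orders $p$ and $\sqrt p$ cancel. For general $g$,
$$\tilde C_g(J)-\tilde C_g(J_*)=j\xi_n\{1+o_P(1)\}+\tau j(j+1+k_*+\sigma)-T+o_P(1).\tag{11}$$
Along the subsequence in (a), Lemma 1 shows that $T/\tau$ converges in distribution to $\chi_f^2+\sum_ia_i\chi^2_{j,i}$. Also $k_*+\sigma\to2\sum_ia_i$. This gives the stated limit, which is negative with positive probability. Such a subsequence exists whenever $\xi_n\not\to\infty$, so (a) is proved.

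If $\xi_n\to\infty$, then (11) is positive with probability tending to one. It remains to reject $J\not\supset J_*$. Put $J'=J\cup J_*$. Now let $N$ be the range of $\Pi_{J'}-\Pi_J$, and let $j\geq1$ be its dimension. By Lemma 1, $\operatorname{tr}H_J^{-1}$ and $\operatorname{tr}H_{J'}^{-1}$ are $O_P(1)$. Therefore
$$\tilde C_g(J)-\tilde C_g(J')=p\left\{\operatorname{tr}H_{NN}-2j+\operatorname{tr}H_{J'}^{-1}-\operatorname{tr}H_J^{-1}\right\}+O_P(\xi_n).$$
Each diagonal block of the inverse of a positive definite matrix dominates the inverse of the corresponding block. Hence, with $x=\operatorname{tr}H_{NN}/j$,
$$\operatorname{tr}H_{J'}^{-1}-\operatorname{tr}H_J^{-1}\ge\operatorname{tr}H_{NN}^{-1}\ge j/x,$$
and so
$$\tilde C_g(J)-\tilde C_g(J')\ge pj\,\frac{(x-1)^2}x-O_P(\xi_n).$$

Put $y=\omega_J/(jp)$. By (2), $x=(1+y)\{1+O_P(p^{-1/2})\}$. Since $\sqrt p\,y\to\infty$,
$$\frac{(x-1)^2}x=\frac{y^2}{1+y}\{1+o_P(1)\}.$$
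By assumption $y/\sqrt{\xi_n/p}\to\infty$. As $\xi_n/p\le1$, this implies $p\min(y,y^2)/\xi_n\to\infty$. Thus $J'$ is preferred to $J$ with probability tending to one, which proves (b). ∎

## 4. Numerical examples

The numbers in this section are values of the limit formulas, not simulation results.

Under an orthogonal design with five irrelevant variables and noncentralities of order $np$, MCp selects the true model with limiting probability $1$. By Theorem 1, the limit for ZMCp is $0.8427^5\approx0.425$.

Under a design in general position, Theorems 3 and 4 give the following thresholds. The coefficient matrix in the experiments of Mori and Suzuki (2016) has five nonzero rows and rank one, so it belongs to the class with $s=4$.

| Rank deficiency $s$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Critical gain under the squared risk | 1 | 1/2 | 1/3 | 1/4 |
| Value of $c$ above which ZKLIC is consistent on $\mathcal B_s$ | 0 | 0.428 | 0.615 | 0.714 |

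For an explicit failure, let $k=4$, $\Sigma=I_p$ and $B=\beta1_p^\top$, with
$$\frac{A^\top A}n=\begin{pmatrix}2&1&0&0\\1&2&1&0\\0&1&2&1\\0&0&1&2\end{pmatrix},\qquad\beta=(2,\sqrt5,1,0)^\top.$$
Let $\varphi=(1+\sqrt5)/2$. Then $\beta$ is the sum of the two eigenvectors $(1,\varphi,\varphi,1)^\top$ and $(1,\varphi^{-1},-\varphi^{-1},-1)^\top$, so $\kappa_F\to2$. The eigenvectors for $J_*=\{1,2,3\}$ are $(1,\pm\sqrt2,1)^\top$ and $(1,0,-1)^\top$. None of them is orthogonal to $(2,\sqrt5,1)^\top$, so $\kappa_{J_*}\to3$.

By (7), ZMCp selects the full model with probability tending to one. ZKLIC does the same when $c>0$ and $\eta(c)<1$. ZMCp is estimating its target correctly here: adding the irrelevant variable lowers the risk of the generalized ridge estimator from about $3p$ to about $2p$.

## 5. Conclusion

The high-dimensional consistency of MCp rests on the fact that the maximum likelihood estimator pays $p$ for every irrelevant variable. Shrinkage reduces this payment, and we have determined how much of it must be kept. Under orthogonal designs a divergent amount is necessary, and any divergent amount can be made sufficient. For shrinkage along the principal axes of a design in general position, the fraction $1-1/s$ must be kept. With estimated axes, any divergent amount again suffices, under every design.

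We have assumed normal errors and a fixed number of explanatory variables. The risk comparisons concern estimators within a fixed model. The boundary cases $\gamma=1/s$ and $\eta(c)=s-1$ are not decided in general.
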